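# Plausible Deniability at Every Length: Privacy-Preserving Synthesis from Sequential Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern generators write a synthetic record one token at a time, and a record generated from a sensitive seed tends to become more identifying as it grows. Privacy tests must keep or discard such a record whole. Private decoding can stop early, but its worst-case cost grows polynomially with the number of tokens.

This paper shows that length is almost free. For an arbitrary seed-based generator of strings of length $T$, we give a differentially private mechanism that releases a prefix of a synthetic record. It preserves, up to a factor $1-\eta$, the probability of *every* prefix that is plausibly deniable among $k$ seeds, at all lengths simultaneously. A threshold $k=\tilde O(\log^* T/(\eta\varepsilon))$ suffices, and $k=\Omega(\log^* T)$ is necessary. Roughly the square of this threshold suffices to release as many records as the input contains. For every generator and population, the information those records retain about their seeds is within about $\ln k$ nats of the limit for any private truncation rule.

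## 1 Introduction

Many of the datasets that institutions would like to share consist of long records, such as clinical notes, event logs and wide tables. A natural way to synthesize them is to give a real record to a generative model as a *seed*, and let the model write a similar record token by token. The first tokens could usually have come from many seeds. Eventually only one seed explains the text.

Bindschaedler, Shokri and Gunter [3] proposed to leave the model alone and test its output. A record is released only if about $k$ seeds could plausibly have produced it. With a randomized threshold, they prove a differential privacy guarantee for one released record. Their test is all or nothing, so the user must decide beforehand how much of the seed a record retains. Retaining too little wastes the data, and retaining too much makes the test fail. The right amount varies between records and depends on the sensitive data.

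The obvious remedies are inadequate. Guessing a length and testing that prefix can lose a factor $T$ in its probability. Composing a private one-token sampler, such as that of [6], needs a threshold growing like $\sqrt T$ in the worst case. Cutting each record after its last deniable token is not private at all. To see this, let the generator copy its seed, and let all $n$ records be equal except one, which departs from the rest at position $t$. With probability $1/n$ the cut reveals $t$, and noise on $k$ does not help.

We show that one private mechanism can nevertheless serve all lengths at once. Write $P(v)/|D|$ for the probability that the generator, on a random seed from $D$, begins with $v$. Write $P_k(v)/|D|$ for the part of this probability that is deniable among $k$ seeds. Our mechanism satisfies
$$
(1-\eta)\,\frac{P_k(v)}{|D|}\;\le\;\Pr\{\text{the output begins with } v\}\;\le\;\frac{P(v)}{|D|}
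\qquad\text{for every prefix } v. \tag{1}
$$
There is no additive error, so (1) is meaningful even when every long prefix has exponentially small probability. Nothing is assumed about the generator, and the bounds do not depend on the vocabulary size.

**Contributions.** We achieve (1) with a threshold nearly linear in the iterated logarithm $\log^*T$, and we extend the guarantee to entire synthetic datasets (Theorem 1). To our knowledge, even a threshold polylogarithmic in $T$ was not known. We prove that the dependence on $\log^*T$ is unavoidable (Theorem 2). We also determine, for every generator and population, how far private truncation can go: about $\ln n$ nats of information about the seed, which our mechanism nearly reaches (Theorem 3).

## 2 Plausible Deniability of Prefixes

Let $V$ be a finite vocabulary. A generative model $\mathcal M$ maps a seed $d$ to a random string in $V^T$. For a string $v$ of length $|v|\le T$, let $p_d(v)$ be the probability that $\mathcal M(d)$ begins with $v$. For a dataset $D$, let $P(v)=\sum_{d\in D}p_d(v)$. We write $u\preceq v$ if $u$ is a prefix of $v$, $u\prec v$ if it is a proper prefix, and $\emptyset$ for the empty string.

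**Definition 1 (Deniable Mass).** *For real $h>0$, let $\theta_h(v)$ be the largest $\theta\ge0$ such that $\sum_{d\in D}\min\{p_d(v),\theta\}\ge h\theta$. The $h$-deniable mass of $v$ is*
$$P_h(v)=\sum_{d\in D}\min\{p_d(v),\theta_h(v)\}=h\,\theta_h(v).$$

In words, we cap the contributions of the seeds until none accounts for more than a $1/h$ fraction of what remains. If no seed has posterior probability above $1/k$ given $v$, then $P_k(v)=P(v)$.

The definition also covers the criterion of [3]. Suppose at least $\gamma k$ records have likelihood within a factor $\gamma$ of $p_d(v)$. Then $\theta=p_d(v)$ is feasible for $h=k$, so seed $d$ is counted in full. Hence $P_k(v)/|D|$ is at least the probability that the deterministic $(\gamma k,\gamma)$-test of [3], run at length $|v|$, releases $v$.

Our mechanism has parameters $k$, $L\ge2$ and $\eta\in(0,1/2]$. It averages the deniable mass over thresholds between $k/2$ and $k$:
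$$
F_D(v)=\int \psi(h)\,\theta_h(v)\,dh,\qquad
\psi(h)=c_0\,e^{2L(h-k)/k}\,\mathbf 1\{k/2\le h<k\},
$$
where $c_0$ is chosen so that $\int\psi(h)h^{-1}dh=1$. For any function $F$ on prefixes, put $F^+(v)=\sum_{c\in V}F(vc)$, with $F^+(v)=0$ when $|v|=T$. Lemma 1 shows that $F_D^+\le F_D$.

We also use an *interior point algorithm* $\mathcal I$. It takes a multiset of $N$ numbers in $\{0,\dots,T\}$, always returns an integer between their minimum and maximum, and is $(1,e^{-L})$-differentially private under replacement of one number. Such an algorithm exists with $N=\log^*T\cdot\mathrm{poly}(L,\log\log^*T)$ (Appendix A). Set $\Lambda=N/\eta$.

**Mechanism 1 ($\mathcal F$).** *Given $\mathcal M$ and $D$ with $|D|\ge k$, write $F=F_D$.*

1. *Start with $y=\emptyset$. While $F^+(y)>0$, append a token $c$ drawn with probability $F(yc)/F^+(y)$.*
2. *Run Privacy Test 1 on the candidate $y$ to obtain a length $t$.*
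3. *Release the first $t$ tokens of $y$.*

**Privacy Test 1 (Choosing the Cut).**

1. *For each $v\preceq y$, compute the hazard $a(v)=\ln(F(v)/F^+(v))$. Independently create $\mathrm{Poisson}(\Lambda a(v))$ marks with label $|v|$. At $v=y$ the hazard is infinite, and so is the number of marks.*
2. *List the labels as $t_1\le t_2\le\cdots$, and set $t_j=0$ for $j\le0$.*
3. *Draw $J\in\{0,1,\dots\}$ with $\Pr\{J=j\}=\Lambda^{-1}(1-\Lambda^{-1})^j$.*
4. *Return $t=\mathcal I(t_{J-N+1},\dots,t_J)$.*

An implementation can stop generating as soon as $J$ marks exist. Although the candidate is not drawn from a single seed, the released string is distributed as a truncation of an ordinary seeded sample (Appendix D).

### 2.1 Relationship with Differential Privacy

**Definition 2 (Differential Privacy).** *Distributions $\mu,\mu'$ are $(\varepsilon,\delta)$-close if $\mu(O)\le e^\varepsilon\mu'(O)+\delta$ and $\mu'(O)\le e^\varepsilon\mu(O)+\delta$ for every set $O$. A mechanism is $(\varepsilon,\delta)$-differentially private if its output distributions are $(\varepsilon,\delta)$-close on any two datasets that differ by the addition of one record.*

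As in [3], datasets have a public minimum size. The empty output counts as an outcome like any other.

**Theorem 1 (Fidelity and Privacy of $\mathcal F$).** *Let $n\ge k\ge360\Lambda L^2$, and consider datasets with at least $n$ records. For every generative model, the following hold.*

*(a) The output of $\mathcal F$ satisfies (1).*

*(b) One run of $\mathcal F$ is $(\varepsilon_1,\delta_1)$-differentially private, with $\varepsilon_1=360\Lambda L^2/k$ and $\delta_1=160\Lambda Le^{-L}$.*

*(c) Let $0<\varepsilon\le1$ and $L\ge1+\ln n$, and suppose that*
$$k\ \ge\ \max\Big\{\frac{720\,\Lambda L^3}{\varepsilon},\ \ 10^6\,\frac mn\,\frac{\Lambda^2L^6}{\varepsilon^2}\Big\}.$$
*Then $m$ runs of $\mathcal F$ are jointly $(\varepsilon,\,600\,m\Lambda Le^{-L})$-differentially private. This holds even if the model for each run is chosen from the earlier outputs.*

Thus $(\varepsilon,\delta)$-differential privacy is achieved with
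$$
k=\tilde O\Big(\frac{\log^*T}{\eta\varepsilon}\Big)\ \text{ for one record},\qquad
k=\tilde O\Big(\frac{\log^*T}{\eta\varepsilon}+\frac mn\Big(\frac{\log^*T}{\eta\varepsilon}\Big)^2\Big)\ \text{ for $m$ records}.
$$
The first bound hides powers of $\log(\log^*T/(\eta\delta))$, and the second hides powers of $\log(mn\log^*T/(\eta\delta))$.

The proof occupies Appendices B to D. The idea is as follows.

Consider an ideal process that appends $c$ with probability $F(vc)/F(v)$ and otherwise stops. Its probabilities telescope, so it reaches $v$ with probability $F(v)/|D|$. Apart from a negligible additive term, one record changes this quantity by a small factor, however long $v$ is. This is why the tokens need no composition theorem.

What can leak is the stopping point, whose law is proportional to the difference $F-F^+$. This difference is not stable at individual prefixes. We prove that it is stable in aggregate: below every prefix $v$, its total absolute change is a small fraction of $F(v)$. A moment inequality then shows that, along almost every path, the hazards of neighboring datasets are close in $\ell_1$. So the two datasets create nearly the same marks, and $\mathcal I$ hides the difference. Finally, $t_J$ is essentially the ideal stopping time, and stepping back by $N$ marks costs only $N/\Lambda=\eta$ in hazard.

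## 3 Generative Models

The mechanism accesses $\mathcal M$ only through next-token probabilities, with one query per seed for each generated token. To evaluate $F_D(v)$, sort the numbers $p_d(v)$. On each of $O(k)$ intervals of $h$, the value $\theta_h(v)$ is the sum of all but the $j$ largest numbers divided by $h-j$, for a fixed $j$. So $F_D(v)$ is a sum of $O(k)$ one-dimensional integrals. We assume exact arithmetic.

Three kinds of model fit directly.

- **Text.** $\mathcal M(d)$ is a language model prompted with, or fine-tuned on, the data $d$ of one individual.
- **Tables.** Tokens are attributes, copied or randomized from the seed. The cut chooses, for each record, how many attributes to resample, which is the parameter $\omega$ of [3]. A public model can fill in those attributes at no privacy cost.
- **Progressive refinement.** Tokens are successively less noisy, discretized views of the seed. The cut selects a noise level suited to the seed's neighborhood. The privacy bound does not depend on the dimension of the data.

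## 4 Optimality

Both results of this section are proved in Appendix E.

### 4.1 Dependence on the Length

**Theorem 2 (The Iterated Logarithm Is Necessary).** *For every $T$ there is a generative model over $V=\{0,1\}$ with the following property. Suppose a mechanism, on datasets with at least $k$ records, satisfies (1) with $\eta=1/4$ and is $(1/10,\,1/(150k^2))$-differentially private. Then $k=\Omega(\log^*T)$.*

For these parameters, Theorems 1 and 2 place the optimal threshold at $\log^*T$, up to powers of $\log\log^*T$.

### 4.2 Information Retained about the Seed

Now let $D$ consist of $n$ independent draws from a population $\pi$, and put $\bar p(v)=\mathbb E_{d\sim\pi}\,p_d(v)$. A prefix $v$ carries $\ln(p_d(v)/\bar p(v))$ nats of information about its seed $d$.

A *stopping rule* is a set $\mathcal C$ of strings, none a prefix of another. Examples are the strings of one given length, or the complete first paragraphs. A string *reaches* $\mathcal C$ if it has a prefix in $\mathcal C$. Let
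$$Y(b)=\sum_{v\in\mathcal C}\mathbb E_{d\sim\pi}\big[p_d(v)\,\mathbf 1\{p_d(v)\le e^b\,\bar p(v)\}\big]$$
be the probability that a generated record reaches $\mathcal C$ with at most $b$ nats.

A *truncation mechanism* generates $n$ candidates from independent uniform seeds and releases a prefix of each. It may choose the prefixes jointly, with full knowledge of $D$, $\pi$ and $\mathcal C$.

**Theorem 3 (Limit of Private Truncation).** *For every $\mathcal M$, $\pi$, $\mathcal C$ and $s\ge0$:*

*(a) The output of $\mathcal F$ reaches $\mathcal C$ with probability at least $(1-\eta)\,Y(\ln n-\ln k-s)-e^{-s}$.*

*(b) For every $(\varepsilon,\delta)$-differentially private truncation mechanism, the expected fraction of outputs reaching $\mathcal C$ is at most $Y(\ln n+s)+\sqrt{2(e^{\varepsilon-s}+\delta)}$.*

With $m=n$ and constant $\varepsilon$ and $\eta$, the gap is $\ln k=O(\log\log(n/\delta)+\log\log^*T)$ nats out of $\ln n$. Mechanism $\mathcal F$ achieves this for all $\pi$ and $\mathcal C$ at once, without knowing either.

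## 5 Related Work

The seed-based framework, the counting of plausible seeds and the randomized threshold come from [3]. Their theorem concerns a single record that is kept or discarded whole.

The closest later work is Hot PATE [6]. It privately samples one token from an ensemble with threshold $O(\varepsilon^{-1}\log(1/\delta))$. Its *transfer* and *relevance* conditions correspond to the two sides of (1) at $T=1$, up to constant factors. Sequences are handled by composition, with data-dependent savings for some steps. Other private decoders [2, 9] also account token by token. A recent method [15] calibrates noise to ensemble disagreement, but under PAC privacy instead of differential privacy. Afzali et al. [1] privately sample whole records from densities that are close in total variation. Our seeds may have disjoint supports at full length.

For a deterministic generator, $P(v)$ is a count on a tree. That case is related to private hierarchical decompositions [16], counting on trees [10] and hierarchical heavy hitters [4], where weak dependence on the depth is known. There each individual occupies one path, whereas here an individual may spread over exponentially many.

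The iterated logarithm comes from the interior point problem [5, 7], whose upper and lower bounds we use as black boxes. Discounting the most influential individuals at a randomized level also appears in the shifted inverse mechanism [8]. The moment argument in Lemma 5 is that of Khas'minskii's lemma [14]. Ghazi and Issa [11] showed that a total variation bound improves composition, and we prove the simple form of this fact that we need. Theorem 3 uses the information-spectrum method of Han and Verdú [12].

## 6 Discussion

The results are theoretical. We have not optimized the constants or the powers of $L$, and as stated they are too large for deployment. For $m=n$, a gap remains between $\log^*T$ and its square.

Privacy holds for any model, provided $p_d$ depends on the sensitive data only through $d$. Parameters shared across seeds must be public or privately trained, as in [3].

Theorem 3(b) limits what one seed can contribute to a record. To continue past that point, one can run $\mathcal F$ again with the released prefix as a public prompt. Theorem 1(c) covers such adaptive runs, and (1) holds for each segment. We do not analyze the distribution of the concatenated text.

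## 7 Conclusions

A sequential generator can be run under differential privacy for essentially as long as its output stays plausibly deniable. The length of the output affects the required threshold only through its iterated logarithm, and this dependence cannot be removed.

## Appendix A. Known Results

In Theorems 4 and 5, inputs lie in $\{0,\dots,T\}^N$ and neighbors differ in one entry. An interior point is an integer between the minimum and maximum of the input, inclusive.

**Theorem 4 (Interior Point, Upper Bound [7]).** *For $0<\delta_0<1/2$ there is a $(1,\delta_0)$-differentially private algorithm that returns an interior point with probability at least $1-\delta_0$, with $N=\log^*T\cdot\mathrm{polylog}(\log^*T/\delta_0)$.*

To obtain $\mathcal I$, take $\delta_0=e^{-L}/5$, permute the input at random, and clamp the output to the range of the input. Clamping changes each output law by at most $\delta_0$ in total variation. The privacy parameters therefore become $(1,(2+e)\delta_0)$, and $(2+e)\delta_0\le e^{-L}$.

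**Theorem 5 (Interior Point, Lower Bound [5]).** *Fix $0<\varepsilon<1/4$. An $(\varepsilon,1/(50N^2))$-differentially private algorithm that returns an interior point with probability at least $3/4$ on every input has $N=\Omega(\log^*T)$.*

**Theorem 6 (Removing $\delta$ [13]).** *If $\mu,\mu'$ are $(\varepsilon,\delta)$-close, there are $(\varepsilon,0)$-close distributions $\nu,\nu'$ with $\mathrm{TV}(\mu,\nu)\le\delta$ and $\mathrm{TV}(\mu',\nu')\le\delta$.*

## Appendix B. Proof: Sensitivity of the Deniable Mass

A *semimeasure* is a nonnegative function $F$ on prefixes with $F^+\le F$. Its *stopping mass* is $\sigma_F=F-F^+$. This is linear in $F$, and $F(v)=\sum_{u\succeq v}\sigma_F(u)$. Nonnegative combinations and pointwise minima of semimeasures are semimeasures.

For two semimeasures $F,F'$, define
$$\xi(v)=|\sigma_F(v)-\sigma_{F'}(v)|,\qquad g(v)=\sum_{u\succeq v}\xi(u).$$
Then $|F-F'|\le g$ and $|F^+-F'^+|\le g^+\le g$.

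**Lemma 1.** *Each $\theta_h$ is a semimeasure, and so is $F_D$. Moreover $P_k\le F_D\le P$, and $F_D(\emptyset)=|D|$ if $|D|\ge k$.*

*Proof.* Let $|v|<T$ and $\theta=\sum_c\theta_h(vc)$. Since $p_d(v)=\sum_cp_d(vc)$,
$$\sum_d\min\{p_d(v),\theta\}\ \ge\ \sum_c\sum_d\min\{p_d(vc),\theta_h(vc)\}=h\theta .$$
Hence $\theta_h(v)\ge\theta$. So $\theta_h$ is a semimeasure, and therefore $F_D$ is one.

Next, $\theta_h$ is nonincreasing in $h$, and so is $P_h=\sum_d\min\{p_d,\theta_h\}$. The function $F_D=\int\psi(h)h^{-1}P_h\,dh$ is an average of the $P_h$ with $h\le k$, which gives both bounds. If $|D|\ge k$, then $P_k(\emptyset)=P(\emptyset)=|D|$. ∎

The next lemma controls the stopping mass. Its proof writes the effect of one record as a difference of two small semimeasures.

**Lemma 2.** *Let $|D|\ge k\ge4$ and $D'=D\cup\{x\}$. Put $F=F_D$, $F'=F_{D'}$ and $P'=P+p_x$. Then $F\le F'$, and*
$$g\le\frac{4L}{k}\big(F'+4e^{-L}P'\big)\ \text{ at every prefix},\qquad g(\emptyset)\le8L(1+\ln|D|).$$

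*Proof.* Fix a prefix and omit it from the notation. For $\theta>0$ let
$$R(\theta)=\sum_{d\in D}\min\{1,p_d/\theta\},\qquad \zeta(\theta)=\min\{1,p_x/\theta\}.$$
Then $R(\theta)\ge h$ if and only if $\theta\le\theta_h$. With $\Phi(h)=\int_0^h\psi$, Fubini's theorem gives
$$F=\int_0^\infty\Phi(R(\theta))\,d\theta,\qquad F'=\int_0^\infty\Phi(R(\theta)+\zeta(\theta))\,d\theta .$$
In particular $F\le F'$.

Write $\psi=U_1-U_2$, where $U_2(h)=c_0\mathbf 1\{h\ge k\}$ and $U_1=\psi+U_2$. Both functions are nondecreasing and right-continuous, and both vanish below $k/2$. Then $F'-F=G_1-G_2$, where
$$G_i=\int_0^\infty\!\!\int_0^{\zeta(\theta)}U_i(R(\theta)+s)\,ds\,d\theta .$$
For $0<s\le1$, the condition $s\le\zeta(\theta)$ means $\theta\le p_x/s$. Also $U_i(R(\theta)+s)=\int\mathbf 1\{\theta\le\theta_{h-s}\}\,dU_i(h)$. Integrating over $\theta$ first gives
$$G_i=\int_0^1\!\!\int\min\{p_x/s,\ \theta_{h-s}\}\,dU_i(h)\,ds .$$
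As a function of the prefix, each integrand is a minimum of two semimeasures. So $G_1$ and $G_2$ are semimeasures. It follows that $\xi\le\sigma_{G_1}+\sigma_{G_2}$, and therefore
$$g\ \le\ G_1+G_2\ \le\ 2G_1\ \le\ 2\int_0^\infty\zeta(\theta)\,U_1\big(R(\theta)+\zeta(\theta)\big)\,d\theta. \tag{2}$$

The normalization of $\psi$ gives $1\ge c_0(1-e^{-L})/(2L)$, so $c_0\le4L$. Direct integration gives
$$U_1(h)=\frac{2L}{k}\Phi(h)+c_0e^{-L}\mathbf 1\{h\ge k/2\}.$$
Since $R+\zeta\le P'/\theta$, the inequality $R+\zeta\ge k/2$ forces $\theta\le2P'/k$. Using $\zeta\le1$ in (2), we obtain
$$g\le\frac{4L}{k}F'+\frac{16L}{k}e^{-L}P',$$
which is the first bound.

At the empty prefix, $\zeta=\min\{1,1/\theta\}$ and $2P'/k\le|D|$. Using $U_1\le c_0$ in (2) gives the second bound. ∎

## Appendix C. Proof: Stability of the Cut

Mechanism 1 makes sense for any semimeasure $F$ with $F(\emptyset)>0$. Let $\mu_F$ be its output law, which does not change when $F$ is rescaled. We write $\sigma=\sigma_F$, and use primes for the quantities derived from $F'$. Throughout, $\Lambda\ge2$ and $L\ge2$.

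For $v$ with $F(v)>0$, put $A(v)=\sum_{u\prec v}a(u)$ and $q(v)=\sigma(v)/F(v)=1-e^{-a(v)}$. By telescoping, the candidate passes through $v$ with probability
$$Q(v)=\frac{F(v)}{F(\emptyset)}\,e^{A(v)}. \tag{3}$$

We will use the following description of the test, conditional on $J\ge1$. Realize the marks as a Poisson process of rate $\Lambda$ on $[0,\infty)$, in which each prefix $u$ of the candidate owns the interval $[A(u),A(u)+a(u))$. Color each point independently with probability $1/\Lambda$, and let $J$ be the index of the first colored point. Its position $E$ is a standard exponential variable. The uncolored points form an independent Poisson process of rate $\Lambda-1$.

Let $Z$ be the prefix that owns $E$, and let $S=1-e^{-(E-A(Z))}$. By (3),
$$(Z,S)\ \text{ has density }\ \frac{F(z)}{F(\emptyset)}\,\mathbf 1\{0\le s<q(z)\}. \tag{4}$$
In particular $\Pr\{Z=z\}=\sigma(z)/F(\emptyset)$, and $\Pr\{Z\succeq v\}=F(v)/F(\emptyset)$.

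**Lemma 3.** *Under $\mu_F$, the output begins with $v$ with probability between $(1-\eta)F(v)/F(\emptyset)$ and $F(v)/F(\emptyset)$.*

*Proof.* This is trivial if $v=\emptyset$ or $F(v)=0$. Otherwise condition on the candidate passing through $v$. The number $X$ of marks with label below $|v|$ is Poisson with mean $\Lambda A(v)$. Hence, for $j\ge0$,
$$\Pr\{J\ge X+j\}=\mathbb E\,(1-1/\Lambda)^{X+j}=(1-1/\Lambda)^je^{-A(v)}.$$
Since $\mathcal I$ returns an interior point, $J\ge X+N$ implies $t\ge|v|$, which in turn implies $J\ge X+1$. Multiply by (3) and use $(1-1/\Lambda)^N\ge1-\eta$. ∎

The next lemma shows that a small total change in the stopping mass has a small effect in total variation.

**Lemma 4.** *For any semimeasures $F,F'$ that are positive at $\emptyset$,*
$$\mathrm{TV}(\mu_F,\mu_{F'})\le e^{-L}+8\Lambda L\,g(\emptyset)/F(\emptyset).$$

*Proof.* Rescale both semimeasures so that $F(\emptyset)=F'(\emptyset)=1$. The new value $\rho$ of $g(\emptyset)$ is at most twice the old value of $g(\emptyset)/F(\emptyset)$. So it suffices to prove the bound $e^{-L}+4\Lambda L\rho$. Both outputs are empty when $J=0$, so we condition on $J\ge1$.

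Given $(Z,S)$, the numbers of marks at the prefixes $u\prec Z$ are independent Poisson variables with means $(\Lambda-1)a(u)$. The number of marks at $Z$ up to the $J$-th mark has a law that depends only on $S$. The output is obtained from $Z$ and these numbers by a randomized map that does not depend on $F$.

Couple the two copies of $(Z,S)$ maximally, and then couple the numbers of marks. We charge failure to three sources. All sums range over prefixes where $F>0$.

*First,* $\Pr\{A(Z)>L\}\le\Pr\{E>L\}=e^{-L}$.

*Second,* the two copies of $(Z,S)$ may differ. Set $q'=0$ where $F'=0$. By (4), the uncoupled mass at $z$ is
$$Fq-\min\{F,F'\}\min\{q,q'\}\ \le\ qg+F'|q-q'|\ \le\ \xi+2qg,$$
where we used $F'(q-q')=(F'-F)q+\sigma-\sigma'$. Along any path, the sum of $q(z)$ over prefixes with $A(z)\le L$ is at most $L+1$, because $q\le\min\{a,1\}$. Expanding $g$ and exchanging the sums gives
$$\sum_{A(z)\le L}(\xi+2qg)(z)\le(2L+3)\rho.$$

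*Third,* the copies may agree, with $A(Z)\le L$, while the numbers of marks differ at some $u\prec Z$. Such a $u$ satisfies $A(u)+a(u)\le L$. The probability that the copies agree and $u\prec Z$ is at most $F'^+(u)$, so we may assume $F'^+(u)>0$. The two Poisson variables can be coupled to differ with probability at most $\Lambda|a(u)-a'(u)|$.

Now $a=\ln(1+\sigma/F^+)$ and $a'=\ln(1+\sigma'/F'^+)$. The number $\ln(1+\sigma/F'^+)$ is within $\xi/F'^+$ of $a'$. By concavity, it lies between $a$ and $aF^+/F'^+$. Therefore $F'^+|a-a'|\le\xi+ag$. Summing as before, this source contributes at most $\Lambda(L+1)\rho$.

Finally, $2L+3+\Lambda(L+1)\le4\Lambda L$. ∎

If the change is small below every prefix, the effect is small in the stronger sense of differential privacy.

**Lemma 5.** *Suppose $g\le\beta\min\{F,F'\}$ at every prefix, where $0<45\Lambda L\beta\le1$. Then $\mu_F$ and $\mu_{F'}$ are $(45\Lambda L\beta,\,3e^{-L})$-close.*

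*Proof.* The hypothesis is symmetric, so it suffices to bound $\mu_F(O)$ for an arbitrary set $O$. The functions $F,F'$ have the same support, and so do $F^+,F'^+$. Where defined, the ratios $r=F'/F$ and $r^+=F'^+/F^+$ lie in $[1/(1+\beta),\,1+\beta]$.

*Step 1: the hazards are close along most paths.* Where $F^+>0$, we have $a'-a=\ln r-\ln r^+$ and $(r-r^+)F=\sigma'-r^+\sigma$. Hence
$$|a-a'|\ \le\ b:=2(\xi+\beta\sigma)/F .$$
Where $F>0=F^+$, both hazards are infinite, and we set $|a-a'|=0$. For every $v$,
$$\sum_{u\succeq v}F(u)b(u)=2g(v)+2\beta F(v)\le4\beta F(v). \tag{5}$$

Let $B(v)=\sum_{u\preceq v}|a(u)-a'(u)|$. Expanding the power and applying (5) $j$ times gives, conditional on $J\ge1$,
$$\mathbb E\,B(Z)^j\ \le\ j!\sum_{u_1\preceq\cdots\preceq u_j}b(u_1)\cdots b(u_j)\frac{F(u_j)}{F(\emptyset)}\ \le\ j!\,(4\beta)^j .$$
Thus $\mathbb E\,e^{B(Z)/(8\beta)}\le2$. Put $\Delta=8\beta L$, and call $v$ *good* if $B(v)\le\Delta$. By Markov's inequality, $Z$ is good except with probability $2e^{-L}$.

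*Step 2: the good parts of the paths have similar laws.* Let $W$ be the first prefix of the candidate that is not good, or the whole candidate if all its prefixes are good. The possible values $w$ are the same under $F$ and $F'$. All proper prefixes of $w$ are good, so $|A(w)-A'(w)|\le\Delta$. By (3),
$$Q(w)\le e^{2\beta+\Delta}Q'(w). \tag{6}$$

*Step 3: one extra mark has a bounded effect.* Fix $w$. Let $X$ be the multiset of labels of the marks at good prefixes of $w$. It is infinite exactly when $w$ itself is good. The *$j$-th window* of $X$ is the multiset $\{t_{j-N+1},\dots,t_j\}$, padded with zeros as in the test. Let $K_j(X)$ be the probability that cutting $w$ at the output of $\mathcal I$ on this window gives a string in $O$. Define
$$H(X)=\sum_{0\le j\le|X|}\Pr\{J=j\}\,K_j(X).$$

Let $X+u$ be $X$ with one more mark, at $u$. For $j\le|X|$, the $j$-th windows of $X$ and $X+u$ differ in at most one element. If $X$ is finite, window $|X|+1$ of $X+u$ and window $|X|$ of $X$ also differ in at most one element. Since $\mathcal I$ is private and $\Pr\{J=j\}$ decreases in $j$,
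$$H(X+u)\le2e\,H(X)+e^{-L}.$$
As $H\ge0$, this gives $|H(X+u)-H(X)|\le5H(X)+e^{-L}$.

*Step 4: interpolation.* For $s\in[0,1]$, let $\varphi_w(s)=\mathbb E\,H(X)$ when the number of marks at each $u\prec w$ is Poisson with mean $\Lambda(sa(u)+(1-s)a'(u))$. The derivative of a Poisson expectation with respect to the mean at $u$ is $\mathbb E[H(X+u)-H(X)]$. Therefore
$$\frac{d\varphi_w}{ds}\le\Lambda\Delta\,(5\varphi_w+e^{-L}).$$
Since $5\Lambda\Delta\le1$, integrating gives $\varphi_w(1)\le e^{5\Lambda\Delta}\varphi_w(0)+e^{-L}$.

The event $J\le|X|$ occurs exactly when $J=0$ or $Z$ is good. So Step 1 gives
$$\mu_F(O)\le\sum_wQ(w)\varphi_w(1)+2e^{-L},\qquad\text{while}\qquad \mu_{F'}(O)\ge\sum_wQ'(w)\varphi_w(0).$$
With (6), we conclude that $\mu_F(O)\le e^{2\beta+\Delta+5\Lambda\Delta}\mu_{F'}(O)+3e^{-L}$. The exponent is at most $45\Lambda L\beta$. ∎

## Appendix D. Proof: Fidelity and Differential Privacy

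*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 3.

For (b), let $D'=D\cup\{x\}$, and let $\mu,\mu'$ be the two output laws. We absorb the additive term of Lemma 2 by comparing the semimeasures
$$\tilde F=F_D+4e^{-L}P',\qquad \tilde F'=F_{D'}+4e^{-L}P'.$$
This pair has the same function $g$ as $F_D,F_{D'}$. By Lemma 2, $g\le(4L/k)\tilde F'\le\tilde F'/2$. Hence $\tilde F'\ge\tilde F\ge\tilde F'-g\ge\tilde F'/2$, and Lemma 5 applies with $\beta=8L/k$. So $\mu_{\tilde F}$ and $\mu_{\tilde F'}$ are $(\varepsilon_1,3e^{-L})$-close.

The added stopping mass totals $4e^{-L}(|D|+1)\le5e^{-L}|D|$. By Lemma 4, both $\mathrm{TV}(\mu,\mu_{\tilde F})$ and $\mathrm{TV}(\mu',\mu_{\tilde F'})$ are at most $41\Lambda Le^{-L}$. Since $\varepsilon_1\le1$ and $3+41(1+e)\Lambda L\le160\Lambda L$, the laws $\mu,\mu'$ are $(\varepsilon_1,\delta_1)$-close.

For (c), condition on the earlier outputs, which fixes the model of the current run. Lemmas 2 and 4 give
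$$\mathrm{TV}(\mu,\mu')\le e^{-L}+64\Lambda L^2\,\frac{1+\ln|D|}{|D|}.$$
Take $\nu,\nu'$ from Theorem 6. Because $|D|\ge n$ and $L\ge1+\ln n$,
$$\mathrm{TV}(\nu,\nu')\le\mathrm{TV}(\mu,\mu')+2\delta_1\le\tau:=100\Lambda L^3/n .$$

Let $\ell=\nu/\nu'$ and $\lambda=2L/\varepsilon$, so that $\lambda\ge1$ and $\lambda\varepsilon_1\le1$. We have $|\ell-1|\le\varepsilon_1e^{\varepsilon_1}$ and $\mathbb E_{\nu'}|\ell-1|\le2\tau$. By Taylor's theorem,
$$\mathbb E_\nu\,\ell^\lambda=\mathbb E_{\nu'}\,\ell^{\lambda+1}\le1+\tfrac12\lambda(\lambda+1)e^{(\lambda-1)\varepsilon_1}\,\mathbb E_{\nu'}(\ell-1)^2\le e^{6\lambda^2\varepsilon_1\tau}.$$

Replace $\mu,\mu'$ by $\nu,\nu'$ in every run. The assumption on $k$ gives $6m\lambda^2\varepsilon_1\tau\le L$. By iterated expectation and Markov's inequality, the likelihood ratio of the modified transcripts exceeds $e^\varepsilon$ with probability at most $e^{L-\lambda\varepsilon}=e^{-L}$. The same holds with $D$ and $D'$ exchanged, so the modified transcripts are $(\varepsilon,e^{-L})$-close.

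Each modified transcript is within $m\delta_1$ of the true one in total variation. Finally, $e^{-L}+(1+e)m\delta_1\le600\,m\Lambda Le^{-L}$. ∎

We also verify that the output is distributed as a truncated sample. Let $\kappa(v)$ be $P(v)/|D|$ minus the probability that the output begins with $v$. By (1), $\kappa\ge0$. Extend the output to length $T$ by repeatedly appending to the current string $v$ a token $c$ drawn with probability proportional to $\kappa(vc)$.

We have $\kappa(\emptyset)=0$ and $\sum_c\kappa(vc)=\kappa(v)+\Pr\{\text{output}=v\}$ for $|v|<T$. By induction, the extension passes through $v$, from an output shorter than $v$, with probability $\kappa(v)$. So the extended string has law $P/|D|$.

## Appendix E. Proof: Optimality

*Proof of Theorem 2.* Let the seeds be $d\in\{0,\dots,T\}$, and let $\mathcal M(d)=1^d0^{T-d}$. Given a dataset $D$ of $k$ seeds, run the mechanism and return the number of leading ones in its output.

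Every seed produces the prefix $v=1^{\min D}$, so $P_k(v)=|D|$. By (1), the returned number is at least $\min D$ with probability at least $3/4$. No seed produces more than $\max D$ leading ones, so by (1) the returned number never exceeds $\max D$.

A replacement is an addition followed by a removal. So this algorithm is $(1/5,\,1/(50k^2))$-differentially private under replacement, and Theorem 5 gives $k=\Omega(\log^*T)$. ∎

*Proof of Theorem 3.* For (a), note that for every $\theta\ge0$,
$$P_k(v)\ge\sum_{d\in D}\min\{p_d(v),\theta\}-k\theta .$$
Indeed, if $\theta\le\theta_k(v)$ then the sum is at most $P_k(v)$, and otherwise the right side is negative. Take $\theta=(n/k)e^{-s}\bar p(v)$. Divide by $n$, take expectations and sum over $v\in\mathcal C$. Since $\sum_{v\in\mathcal C}\bar p(v)\le1$,
$$\sum_{v\in\mathcal C}\mathbb E\,P_k(v)/n\ \ge\ Y(\ln n-\ln k-s)-e^{-s}.$$
The claim follows from (1).

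For (b), write $D=(d_1,\dots,d_n)$. Let $O_i$ be the event that some released string has a prefix $v\in\mathcal C$ with $p_{d_i}(v)>ne^s\bar p(v)$.

If the mechanism is run without $d_i$, its $n$ outputs are independent of $d_i$. Each output has at most one prefix in $\mathcal C$. By Markov's inequality and a union bound, $O_i$ then has probability at most $e^{-s}$. By differential privacy, $\Pr(O_i)\le e^{\varepsilon-s}+\delta$ when the mechanism is run on $D$.

In expectation, $nY(\ln n+s)$ candidates reach $\mathcal C$ with at most $\ln n+s$ nats. Any other candidate whose released prefix reaches $\mathcal C$ causes $O_i$ to occur for its own seed $d_i$. The number $M_i$ of candidates with seed $d_i$ is binomial with parameters $n$ and $1/n$, so $\mathbb E M_i^2\le2$. By the Cauchy–Schwarz inequality, the expected number of these other candidates is at most
$$\sum_{i=1}^n\mathbb E\,[M_i\mathbf 1_{O_i}]\le n\sqrt{2(e^{\varepsilon-s}+\delta)}.$$
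Dividing by $n$ completes the proof. ∎
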